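\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Randomized Capacity of $1$-Activating\\ Multiple Access Channels with Collision Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider broadcasting on a multiple-access channel with collision detection, when a leaky-bucket adversary of rate~$\rho$ and burstiness~$\beta$ may activate at most one station per round.
Algorithms may use randomness and control bits, and may sense the channel at all times.
We prove that expected latency can be bounded independently of the number~$n$ of stations, for every~$\beta$, if and only if $\rho\le 1/\sqrt2$.
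One algorithm covers this whole range, including its endpoint.
It runs on anonymous stations, uses two control bits per message, and knows neither $\rho$ nor~$\beta$.
For a fixed and known~$\beta$, the threshold is $1/\sqrt2+\Theta(1/\beta)$.
At a rate $\rho=1/\sqrt2+\varepsilon<1$, every algorithm has expected latency $\Omega(\varepsilon n/(1-\rho))$, once $\beta$ and $n$ are large enough in terms of~$\varepsilon$.
This confirms, for burstiness above an absolute constant, a conjecture of Anantharamu, Chlebus, Kowalski, and Rokicki.
We also show that the threshold for deterministic algorithms is at most~$2/3$, so randomness is necessary to attain the capacity.

\medskip
\noindent
\textbf{Key words:}
multiple-access channel,
adversarial packet injection,
channel capacity,
randomized broadcast,
packet latency,
lower bound.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We ask how much adversarial traffic a multiple-access channel can carry before packet latency has to depend on the number of stations.
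We consider $1$-activating channels, in which at most one station with an empty queue receives packets in a round.
For randomized algorithms with control bits and collision detection, the answer turns out to be exactly $1/\sqrt2$ packets per round.

Adversarial queuing originates in the work of Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK} on routing.
Bender et al.~\cite{BFHKL} applied it to randomized backoff, and Chlebus et al.~\cite{CKR09,CKR12} to deterministic broadcasting by $n$ named stations with queues.
Banicescu et al.~\cite{BCGY} survey the area.
Anantharamu et al.~\cite{ACKR} proved that algorithm \textsc{Old-First-Round-Robin-Withholding} (OF-RRW) has latency at most $\frac{2n}{1-\rho}+\beta(1+\rho)$ for injection rate $\rho<1$ and burstiness~$\beta$.
They conjectured \cite[Conjecture~2]{ACKR} that the latency of any algorithm must tend to infinity as $\rho$ tends to~$1$, for each sufficiently large fixed~$n$.

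Anantharamu and Chlebus~\cite{AC} introduced $1$-activating adversaries for ad-hoc channels, where the supply of stations is unbounded.
Their deterministic algorithm \textsc{Queue-Backoff} has latency $\cO(\beta)$ up to rate~$\frac12$, and they proved that no deterministic algorithm has bounded latency at rate~$\frac34$.
Aldawsari et al.~\cite{ACK} carried this adversary over to channels with $n$ stations, and compared deterministic algorithms with randomized ones in simulations.
They say that an algorithm has \emph{strongly universal latency} if its latency is bounded for each $\rho<1$ and is independent of~$n$ in some initial range of rates.
They showed that \textsc{Queue-Backoff} has this property, with the range extending to~$\frac12$.
Their definition leads to the question of how long such a range can be.

Capacity has also been studied for stochastic arrivals, with one packet per station.
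For Poisson arrivals and collision detection, the classical bounds are $0.487$, see Gallager~\cite{Gallager}, and $0.568$, due to Tsybakov and Likhanov~\cite{TL}.
Goldberg and Lapinskas~\cite{GL} proved that backoff protocols are unstable at all positive Poisson rates.
The closest earlier work in terms of technique is by Molle~\cite{Molle}.
He considered a sequence of arrival points, each holding one packet independently with a given probability, and used a ``helpful genie'' to find optimal protocols when this probability is at least~$0.568$.
In his solution, $1/\sqrt2$ is the probability at which enabling single points overtakes enabling pairs of points.
That crossover is the source of our constant, and our lower bound adapts his genie.
Bernoulli traffic with one point per round is not itself hard, as each packet can be sent right after it arrives.
We show that the crossover becomes a limit once stations have queues, that names and control messages do not remove this limit, and that no $1$-activating adversary can force a lower one.

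\paragraph{An overview of the document.}

Section~\ref{sec:preliminaries} specifies the model.
Section~\ref{sec:adversaries} defines adversaries and constructs a randomized one.
Section~\ref{sec:algorithm} presents a randomized full-sensing algorithm for $1$-activating channels with collision detection, which uses two control bits per message.

Section~\ref{sec:upper} gives upper bounds.
By Theorem~\ref{thm:upper}, the expected latency of the algorithm is $\cO(\beta)$ at each fixed rate below $1/\sqrt2$, and $\cO(\beta^2)$ at rate $1/\sqrt2$.
A variant for $n$ named stations additionally has latency $\cO(\frac{n}{1-\rho}+\beta)$ for all $\rho<1$.
By Theorem~\ref{thm:known}, the range of rates can be extended by $\Omega(1/\beta)$ if $\beta$ is known.

Section~\ref{sec:lower} gives lower bounds.
By Theorem~\ref{thm:lower}, every algorithm has expected latency $\Omega(\frac{\varepsilon n}{1-\rho})$ at rate $\rho=1/\sqrt2+\varepsilon$, provided that $\beta\ge C/\varepsilon$ and $n\ge C/\varepsilon^3$ for an absolute constant~$C$.
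This matches both the threshold and the order of its correction for finite~$\beta$.
It also yields the conjecture from~\cite{ACKR} with the optimal order of growth, for burstiness above an absolute constant.
Theorem~\ref{thm:deterministic} improves the deterministic impossibility from rate~$\frac34$ to all rates above~$\frac23$, for sufficiently large burstiness.
Section~\ref{sec:conclusion} has closing remarks.

\section{Technical Preliminaries}
\label{sec:preliminaries}

Time is divided into rounds $1,2,\ldots$, and all queues are initially empty.
A \emph{perpetual} channel has $n$ stations named $0,\ldots,n-1$, with $n$ known to them.
An \emph{ad-hoc} channel has an unbounded supply of anonymous stations, and those without packets do not transmit.
An algorithm for ad-hoc channels can be run on a perpetual channel of any size.
So a lower bound that grows with~$n$ excludes bounded latency on ad-hoc channels.

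\paragraph{Sharing a channel.}

A message consists of at most one packet and some control bits.
The contents of packets do not affect algorithms.
A message is \emph{heard} by everybody if it is the only one transmitted in its round.
A round without transmissions is \emph{silent}, and a round with two or more is a \emph{collision}.
We assume collision detection throughout, so all stations distinguish these three outcomes.
A round is \emph{wasted} if no packet is heard in it, even if control bits are.

\paragraph{Dynamic broadcasting.}

A round consists of transmissions, feedback, injections, and local computation, in this order.
A packet leaves its queue as soon as it is heard.
A station is \emph{activated} when it receives packets at a moment when its queue is empty.
In particular, as in~\cite{AC}, a station becomes passive at the moment its last packet is heard, and an injection into it later in that round is an activation.
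Our upper bounds use this convention.
The lower bounds do not depend on it, since they inject into at most one station per round.
A channel is \emph{$1$-activating} if at most one station is activated in each round.
Any number of stations with nonempty queues may receive packets simultaneously.

\paragraph{Categories of broadcast algorithms.}

Algorithms are \emph{full sensing}: every station follows the feedback from the first round on.
The action of a station is a function of the past feedback, its own past injections, its random bits, and its name if it has one.
Our algorithms use private random bits and two control bits per message.
Our lower bounds allow messages of any length, transmissions by stations without packets, and knowledge of $\rho$ and~$\beta$.
The lower bound for randomized algorithms also allows shared random bits.

\paragraph{Performance metrics.}

Let $Q_t$ be the number of packets queued at the end of round~$t$.
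Let $D_t$ be the number of further rounds until all of these packets have been heard, so that $Q_t\le D_t$.
The \emph{latency} of an execution is the supremum of packet delays, which equals $\sup_t D_t$.
The \emph{expected latency} of an algorithm is the supremum of $\E D_t$ over all rounds~$t$ and all strategies of the adversary.
It bounds the expected queues as well.
For a deterministic algorithm it is the usual worst-case latency.

\paragraph{Notation and tools.}

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and we fix
\[
p=1/\sqrt2,\qquad q=1-p,\qquad a=\sqrt2-1 .
\]
These numbers satisfy
\[
ap=q,\qquad p-q=a,\qquad \tfrac12-pq=q,\qquad 1-2a=a^2 .
\]
Constants in asymptotic notation are absolute from now on.
We use the inequalities of Hoeffding and Kolmogorov, and the following consequence of Azuma's inequality; see McDiarmid~\cite{McDiarmid}.
If $f$ is a function of a uniformly random permutation of $W$ elements, and each transposition changes $f$ by at most~$\ell$, then
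\begin{equation}
\label{eq:azuma}
\Pr(|f-\E f|\ge y)\le 2\exp\bigl(-y^2/(2\ell^2W)\bigr)\qquad\text{for } y\ge0 .
\end{equation}

\section{Adversarial Packet Injection}
\label{sec:adversaries}

\paragraph{Leaky-bucket adversaries.}

Let $0<\rho<1$ and $\beta\ge1$.
An adversary of \emph{type $(\rho,\beta)$} injects at most $\rho\ell+\beta$ packets in any $\ell$ consecutive rounds, in every execution.
In upper bounds, the adversary sees the entire past, including the random bits already drawn.
In lower bounds, it suffices to use injection patterns fixed in advance.

\paragraph{Trials.}

A \emph{trial}~$j$ has its own round and its own \emph{pool} of ten stations, and different pools are disjoint.
Its outcome~$Z_j$ equals each station of the pool with probability~$p/10$, and equals $\bot$ with probability~$q$.
If $Z_j$ is a station, then this station receives one packet in the round of the trial.
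The pools limit what a station can report by announcing that it has not been activated.

Independent trials do not obey a leaky-bucket constraint, so we condition them.
Let $b$ and $m\ge4b$ be positive integers, and put $B=b^2$ and $S=mB$.
For a sequence of $S$ trials, let $R_j$ be the number of packets produced by the first $j$ trials, minus~$pj$.
The sequence is \emph{balanced} if $|R_j|\le2b$ for all $j\le S$.

\paragraph{A randomized adversary.}

Let $\rho=p+\varepsilon<1$ with $\varepsilon>0$, let $n\ge10S+1$, and let $G\ge1$ be an integer.
Fix $S$ pools that avoid station~$0$.
The \emph{balanced adversary} repeats \emph{epochs}, each made of a busy part followed by a quiet part.

The \emph{busy part} has $m$ blocks.
A block consists of $B$ trial rounds and one round in which station~$0$ receives $\lfloor\varepsilon B\rfloor$ packets.
The outcomes of the $S$ trials are drawn from the product distribution conditioned on being balanced, independently of other epochs.
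The \emph{quiet part} has $G$ rounds.
Only station~$0$ receives packets in it, and it receives $\lfloor\rho\ell\rfloor$ of them in the first $\ell$ rounds, for each $\ell\le G$.

\begin{proposition}
\label{pro:adversary}
If $b$ exceeds an absolute constant, then $S$ independent trials are balanced with probability at least~$4^{-m}$.
The balanced adversary is $1$-activating and has type $(\rho,\,8b+2\varepsilon B)$.
\end{proposition}

\begin{proof}
Suppose that the walk $R_j$ is in $[-b,b]$ when a block begins.
By Kolmogorov's inequality, it moves farther than $b$ from its starting point during the block with probability at most $Bpq/b^2<0.21$.
By the central limit theorem, for large~$b$, its total increment over the block has each of the two signs with probability at least~$0.46$.
So with probability at least~$\frac14$, the walk stays within distance $b$ of its starting point and its total increment is directed towards zero; if it starts at zero, either sign will do.
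In this case it stays in $[-2b,2b]$ and ends in $[-b,b]$.
The first claim follows by induction on blocks.

A whole busy part has $S+m$ rounds and at most $\rho S+2b\le\rho(S+m)$ packets.
A whole quiet part has at most $\rho G$ packets.
Any $\ell$ consecutive rounds within a busy part have at most $(p\ell+4b)+(\varepsilon\ell+\varepsilon B)$ packets, and within a quiet part at most $\rho\ell+1$.
An interval consists of whole parts and at most two fragments, which gives the claimed type.
At most one station receives packets in any round.
\end{proof}

\section{A Broadcast Algorithm}
\label{sec:algorithm}

We call the algorithm \textsc{Shuffle-Search}.
It uses the old-go-first discipline of~\cite{ACKR}.
As in~\cite{AC}, activation rounds serve as temporary names, and a station announces its last packet with a control bit.
Its search in small groups is the tree search of Capetanakis~\cite{Capetanakis}, which also underlies algorithm \textsc{Quadruple-Round}~\cite{AC}.

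\paragraph{Phases, reservations, and tickets.}

An execution is divided into phases, the first being a single silent round.
A packet is \emph{new} in the phase of its injection and \emph{old} in the next one.
Each phase broadcasts exactly its old packets.
Once a packet of a station is heard, the station sends its remaining old packets in consecutive rounds.
Each packet is accompanied by two bits, which tell whether the sender has more old packets and whether it has any new ones.
A station that reports new packets along with its last old packet obtains a \emph{reservation} for the next phase.

Consider a station that has packets but no reservation at the end of a phase of length~$W$.
It was activated exactly once during that phase, say in its $j$th round.
We say that it \emph{holds ticket~$j$}.
Since the channel is $1$-activating, each of the tickets $1,\ldots,W$ has at most one holder.
The next phase first serves the reservations, in the order in which they were made, which wastes no rounds.
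Then it serves the ticket holders by procedure $\textsc{Clear}(W)$, given below.

\paragraph{Probes and groups.}

To \emph{probe} a set of tickets means that their holders transmit in one round.
Tickets are processed in groups of three kinds.
\begin{itemize}
\item
A \emph{single} is probed once.
This wastes one round if the ticket is not held, and none otherwise.
\item
A \emph{pair} is probed, and after a collision it is processed as two singles.
This wastes no round if exactly one ticket is held, and one round otherwise.
\item
A \emph{quadruple} is probed, and after a collision it is processed as two pairs.
This wastes at most three rounds.
\end{itemize}
In each case all holders in the group get served, and everybody learns their number.

\paragraph{Procedure \textsc{Scan}.}

The input is a list of $W$ tickets, with $W$ divisible by~$80$.
Part~I is the first $W/20$ entries, part~III is the last $W/20$ entries, and part~II is the rest.
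Groups are formed of consecutive entries.
\begin{enumerate}
\item
Process part~I in pairs.
\item
If the fraction of held tickets in part~I is less than $0.38$, then process all the remaining entries in quadruples and stop.
\item
Process part~II in pairs.
\item
If the fraction of held tickets in parts I and~II together is at most~$p$, then process part~III in singles.
Otherwise process it in pairs.
\end{enumerate}
The last step matters at the critical rate.
There, a shortage of holders in the first two parts suggests a surplus in the third, and singles are then cheaper than pairs.

\paragraph{Procedure \textsc{Clear}.}

The procedure uses a constant~$W_0$ and, for each large multiple $W'$ of~$80$, a fixed table of $2^s$ permutations of $1,\ldots,W'$, where $s=\cO(\sqrt{W'})$.
These are part of the code and are chosen in Proposition~\ref{pro:clear}.
If $W<W_0$, then $\textsc{Clear}(W)$ processes all tickets as singles.
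Otherwise let $W'=80\lfloor W/80\rfloor$ and proceed as follows.
\begin{enumerate}
\item
Process the tickets greater than $W'$ as singles.
\item
Elect a leader among the holders of the other tickets, using probes without packets.
First probe all these tickets, and end the procedure if the round is silent.
Given a set known to have at least two holders, probe its first half; continue with that half after a collision and with the other half after silence.
The first station to be heard is the leader.
This takes at most $1+\lceil\log_2W\rceil$ rounds.
\item
The leader draws $s$ random bits and transmits them, one per round.
\item
Run \textsc{Scan} on the tickets $1,\ldots,W'$, ordered by the permutation that these bits select from the table.
\end{enumerate}

\section{Upper Bounds on Queues and Latency}
\label{sec:upper}

A phase of length $W$ brings at most about $pW$ packets when $\rho\le p$.
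So the next phase can afford about $qW$ wasted rounds without being longer.
We show that the algorithm stays within this budget with a margin of order~$\sqrt W$.

\subsection{Wasted rounds in one phase}

\begin{proposition}
\label{pro:scan}
There are constants $c_1,\theta_1\in(0,1]$ such that the following holds for all sufficiently large multiples $W$ of~$80$.
Let $k$ out of $W$ tickets be held, and let $V$ be the number of rounds wasted by \textsc{Scan} on a uniformly random ordering of the tickets.
Then
\[
\xi=\frac{V-qW-(k-pW)^+}{\sqrt W}
\]
satisfies $\E e^{\theta\xi}\le e^{-c_1\theta}$ for all $0\le\theta\le\theta_1$.
\end{proposition}

\begin{proof}
Put $d=k/W$ and $\Delta=k-pW$.
The procedure follows one of three plans.
Let $V_4$ be the waste when part~I is processed in pairs and the rest in quadruples.
Let $V_2$ be the waste when pairs are used throughout.
Let $V_1$ be the waste when parts I and~II are processed in pairs and part~III in singles.
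All three variables are defined for every ordering, and $V$ equals one of them.
Each is at most~$W$, so $\xi\le\sqrt W$.

\emph{Expectations of the plans.}
Suppose that $N$ randomly ordered tickets, of which $j=pN+z$ are held, are processed in pairs.
The expected waste is
\begin{equation}
\label{eq:pairs}
\frac N2-\frac{j(N-j)}{N-1}=qN+az+\frac{z^2}{N}+\cO(1).
\end{equation}
Processing them in singles wastes $qN-z$ rounds.
Therefore
\begin{equation}
\label{eq:plans}
\E V_2=qW+a\Delta+\frac{\Delta^2}{W}+\cO(1),\qquad
\E V_1=qW+\frac{19}{20}\Bigl(a\Delta+\frac{\Delta^2}{W}\Bigr)-\frac{\Delta}{20}+\cO(1).
\end{equation}
A randomly ordered quadruple with $0,1,2,3,4$ holders wastes on average $1,0,\frac53,2,3$ rounds, respectively.
So the expected waste of a quadruple is $h(d)+\cO(1/W)$, where
\[
h(d)=(1-d)^4+10d^2(1-d)^2+8d^3(1-d)+3d^4=1+d\,(6d^3-16d^2+16d-4).
\]
The cubic factor is increasing and equals $0.224$ at $d=0.4$, so $h(d)\le1.09$ for $d\le0.4$.

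We claim that
\begin{equation}
\label{eq:margin}
\E V_i\le qW+\Delta^+-|\Delta|/100+\cO(1)
\end{equation}
holds for $i=4$ if $d\le0.4$, and for $i=1,2$ if $d\ge0.36$.
If $d\le0.4$, then
\[
\E V_4\le\Bigl(\frac1{40}+\frac{19}{20}\cdot\frac{1.09}{4}\Bigr)W+\cO(1)\le0.284\,W+\cO(1),
\]
which suffices because $q>0.292$ and $|\Delta|<0.71\,W$.
If $\Delta\ge0$, then $\Delta\le qW$, so $a\Delta+\Delta^2/W\le p\Delta$, and \eqref{eq:margin} follows from~\eqref{eq:plans}.
If $\Delta<0$ and $d\ge0.36$, then $|\Delta|\le0.348\,W$, so $a\Delta+\Delta^2/W\le-0.066|\Delta|$.
This again gives~\eqref{eq:margin}, since $0.95\cdot0.066-0.05>0.01$.

\emph{A reduction.}
Call an ordering \emph{misleading} if the procedure uses quadruples although $d>0.4$, or does not use them although $d<0.36$.
The fraction of held tickets in part~I then differs from $d$ by at least~$0.02$.
By~\eqref{eq:azuma}, this has probability $e^{-\Omega(W)}$.

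It suffices to find a random variable $\xi'$ such that $\xi\le\xi'$ on all orderings that are not misleading, $\E\xi'\le-c_2$ for an absolute $c_2\in(0,1]$, and $\E e^{|\xi'|}=\cO(1)$.
Indeed, then $\E e^{\theta\xi'}\le1-c_2\theta+\cO(\theta^2)$ for $0\le\theta\le\frac12$, and this is at most $1-c_2\theta_1/2$ at a small constant $\theta=\theta_1$.
Misleading orderings contribute at most $e^{\sqrt W-\Omega(W)}$ to $\E e^{\theta_1\xi}$.
So $\E e^{\theta_1\xi}\le e^{-c_2\theta_1/4}$ for large~$W$, and Jensen's inequality extends this to all smaller~$\theta$.

Let $\eta=\sum_{i\in\{1,2,4\}}|V_i-\E V_i|/\sqrt W$.
A transposition changes each $V_i$ by at most~$6$, so $\E e^\eta=\cO(1)$ by~\eqref{eq:azuma}.
Fix an absolute constant $C_0$ such that $C_0/100\ge\E\eta+2$ for all $W$ and~$k$.

\emph{Case 1: $|\Delta|\ge C_0\sqrt W$.}
On an ordering that is not misleading, the plan in use satisfies~\eqref{eq:margin}.
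So $\xi'=\eta-C_0/100+1$ has the required properties for large~$W$.

\emph{Case 2: $|\Delta|<C_0\sqrt W$.}
Let $Y$ be the number of held tickets in parts I and~II, minus $\frac{19}{20}pW$.
Let $V'=V_1$ if $Y\le0$, and $V'=V_2$ otherwise.
For large $W$ we have $d>0.4$, so $V=V'$ unless the ordering is misleading.
Put $\xi'=(V'-qW-\Delta^+)/\sqrt W$.
By~\eqref{eq:plans}, $|\xi'|\le\eta+\cO(1)$, so it remains to bound~$\E\xi'$.

Condition on parts I and~II.
Part~III is then randomly ordered and has $pW/20+z$ holders, where $z=\Delta-Y$.
By~\eqref{eq:pairs}, the conditional expectation of $V_2-V_1$ is at least $(a+1)z-\cO(1)=\sqrt2\,z-\cO(1)$.
Hence
\begin{align*}
\E V'
&\le \E V_2-\sqrt2\;\E\bigl[(\Delta-Y)\mathbf 1_{Y\le0}\bigr]+\cO(1)\\
&\le qW+a\Delta+\sqrt2\,\Delta^--\sqrt2\;\E[Y^-]+\cO(1)\\
&= qW+a\Delta^++\Delta^--\sqrt2\;\E[Y^-]+\cO(1).
\end{align*}
Since $\E Y=\frac{19}{20}\Delta$, Jensen's inequality gives $\Delta^-\le\frac{20}{19}\E[Y^-]$.
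For $Y_0=Y-\E Y$ we also have $Y^-\ge Y_0^--\Delta^+$.
As $\sqrt2-\frac{20}{19}>\frac13$ and $a+\frac13<1$, we obtain
\[
\E V'\le qW+\Delta^+-\tfrac13\,\E[Y_0^-]+\cO(1).
\]
The variable $Y_0$ is a centered hypergeometric one, with
\[
\E Y_0^2=\frac{19W^2}{400(W-1)}\,d(1-d)=\Omega(W),
\]
and $\E Y_0^4=\cO(W^2)$ by~\eqref{eq:azuma}.
H\"older's inequality gives
\[
2\,\E[Y_0^-]=\E|Y_0|\ge(\E Y_0^2)^{3/2}/(\E Y_0^4)^{1/2}=\Omega(\sqrt W).
\]
So $\E\xi'$ is at most a negative absolute constant when $W$ is large.
\end{proof}

Next we replace the random ordering by a short random seed.
The sampling argument is the one used by Newman~\cite{Newman} in communication complexity.

\begin{proposition}
\label{pro:clear}
There are constants $c\in(0,\frac1{25}]$, $\theta>0$, and $W_0$, and a choice of the tables, with the following properties.
For any set of $k$ held tickets, the number $V$ of rounds wasted by $\textsc{Clear}(W)$ is at most~$2W$.
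If $W\ge W_0$, then $X=V-qW-(k-pW)^+$ satisfies
\begin{equation}
\label{eq:mgf}
\E e^{uX}\le e^{-cu\sqrt W}\qquad\text{for } 0\le u\le\theta/\sqrt W .
\end{equation}
\end{proposition}

\begin{proof}
Put $\theta=\min\{\theta_1,c_1/12\}$, $\kappa=e^{-c_1\theta/2}-e^{-c_1\theta}$, and $s=\lceil3\theta\sqrt{W'}\rceil$.
Draw a table of $2^s$ independent uniform permutations of $1,\ldots,W'$.
Fix the set of held tickets among these, and let $\xi$ be as in Proposition~\ref{pro:scan}, with $W'$ in place of~$W$.
The variable $e^{\theta\xi}$ lies in $[0,e^{\theta\sqrt{W'}}]$ and has mean at most $e^{-c_1\theta}$.
By Hoeffding's inequality, its average over the table exceeds $e^{-c_1\theta/2}$ with probability at most
\[
\exp\bigl(-2\kappa^2\,2^s e^{-2\theta\sqrt{W'}}\bigr).
\]
This is less than $2^{-W'}$ for large~$W'$, because $3\ln2>2$.
So some table is good for all $2^{W'}$ sets of held tickets, and we fix it.
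By Jensen's inequality, a random entry of this table satisfies
\[
\E\exp(u\sqrt{W'}\,\xi)\le\exp(-c_1u\sqrt{W'}/2)\qquad\text{for } 0\le u\le\theta/\sqrt W .
\]

The first three steps of \textsc{Clear} waste at most $s+\cO(\log W)$ rounds.
Passing from $W'$ tickets to $W$ tickets changes $qW+(k-pW)^+$ by~$\cO(1)$.
So if a leader is elected, then
\[
X\le\sqrt{W'}\,\xi+c_1\sqrt W/4+\cO(\log W).
\]
This gives~\eqref{eq:mgf} with $c=\min\{c_1/8,1/25\}$ for a large enough~$W_0$.
If no leader is elected, then $V\le80$, and \eqref{eq:mgf} is immediate.
Finally, $V\le W$ if $W<W_0$, and $V\le W+s+\cO(\log W)\le2W$ otherwise.
\end{proof}

\subsection{Latency up to the critical rate}

Let $T_i$ be the length of phase~$i$, and let $\mathcal F_i$ be the history through the end of that phase.
The length $T_{i+1}$ depends only on $\mathcal F_i$ and on fresh random bits, because injections during phase $i+1$ do not affect its schedule.
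The constants $c$ and $\theta$ are those of Proposition~\ref{pro:clear}, and we put $\gamma=e^{-c\theta/2}$.
The next fact is an exponential drift argument in the style of Hajek~\cite{Hajek}.
It has to account for a given round being more likely to fall in a long phase than in a short one.

\begin{proposition}
\label{pro:drift}
Let $T^*\ge\beta$.
Suppose that $T_{i+1}\le3T_i+\beta$ always holds, and that
\begin{equation}
\label{eq:drift}
\E\bigl[\exp\bigl(\theta(T_{i+1}-T_i)/\sqrt{T_i}\bigr)\bigm|\mathcal F_i\bigr]\le\gamma
\qquad\text{whenever } T_i>T^* .
\end{equation}
Then $\E D_t=\cO(T^*)$ for every round~$t$.
\end{proposition}

\begin{proof}
Call a phase \emph{long} if its length exceeds~$T^*$, and \emph{short} otherwise.
The first phase is short.
Put $\lambda=2\theta$.
Since $\sqrt y-\sqrt x\le(y-x)/(2\sqrt x)$, a long phase~$i$ satisfies
\[
\E\bigl[e^{\lambda\sqrt{T_{i+1}}}\bigm|\mathcal F_i\bigr]\le\gamma\, e^{\lambda\sqrt{T_i}} .
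\]
Condition on a history in which a short phase ends in round~$r$.
Let $U_1,\ldots,U_J$ be the lengths of the maximal run of long phases that follows, where $0\le J\le\infty$.
Define
\[
\Phi=\sum_{j=1}^{J}\gamma^{-j/2}e^{\lambda\sqrt{U_j}} .
\]
We have $U_1\le4T^*$, so induction gives $\E[e^{\lambda\sqrt{U_j}}\mathbf 1_{J\ge j}]\le\gamma^{j-1}e^{2\lambda\sqrt{T^*}}$.
Thus $\E\Phi=\cO(e^{2\lambda\sqrt{T^*}})$.
Moreover, $U_j=\cO(e^{\lambda\sqrt{U_j}/3})=\cO(\gamma^{j/6}\Phi^{1/3})$, so the whole run lasts $\cO(\Phi^{1/3})$ rounds.

Let $L_t$ be the length of the phase containing round~$t$, and let $x\ge144\,T^*$.
If $L_t>x$, then round $t$ belongs to a run that follows some round $r<t$.
For this run, $\Phi=\Omega((t-r)^3)$ and $\Phi\ge e^{\lambda\sqrt x}$, and so $\Phi=\Omega\bigl((t-r)^2e^{\lambda\sqrt x/3}\bigr)$.
By Markov's inequality and a union bound over~$r$,
\[
\Pr(L_t>x)\le\cO\bigl(e^{2\lambda\sqrt{T^*}-\lambda\sqrt x/3}\bigr)\sum_{r<t}(t-r)^{-2}=\cO\bigl(e^{-\lambda\sqrt x/6}\bigr).
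\]
Hence $\E L_t=\cO(T^*)$.
All packets queued in round $t$ are heard by the end of the next phase, so $D_t\le4L_t+\beta$.
\end{proof}

On a perpetual channel we use the following \emph{named variant}.
If the previous phase had length $W\ge4n$, then $\textsc{Clear}(W)$ is replaced by giving each of the $n$ stations a turn, in the order of names, with one silent round for each station that has no old packets left.

\begin{theorem}
\label{thm:upper}
On a $1$-activating channel with collision detection, ad-hoc or perpetual, algorithm \textsc{Shuffle-Search} has expected latency
\[
\cO\Bigl(\min\Bigl\{\frac{\beta}{1/\sqrt2-\rho}\,,\ \beta^2\Bigr\}\Bigr)
\]
against every adversary of type $(\rho,\beta)$ with $\rho\le1/\sqrt2$, where the minimum is $\beta^2$ for $\rho=1/\sqrt2$.
On a perpetual channel, the named variant satisfies the same bound, and for every $\rho<1$ it has latency at most $\frac{16n}{1-\rho}+2\beta$ in every execution.
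\end{theorem}

\begin{proof}
Let $P_i$ packets be injected in phase~$i$, and write $W=T_i$.
Then $T_{i+1}=P_i+V$, where $V$ is the waste of phase $i+1$.
The conclusions of Proposition~\ref{pro:clear} hold for the named variant too, because taking turns wastes at most $n\le W/4\le qW-c\sqrt W$ rounds.
In particular, $T_{i+1}\le3T_i+\beta$.

Let $\rho\le p$.
The number $k$ of held tickets is at most $P_i\le\rho W+\beta$, so $(k-pW)^+\le\beta$.
Therefore
\[
T_{i+1}-T_i\le-(p-\rho)W+2\beta+X .
\]
Put $T^*=\max\bigl\{W_0,\min\{2\beta/(p-\rho),\,16\beta^2/c^2\}\bigr\}$.
If $W>T^*$, then $T_{i+1}-T_i\le c\sqrt W/2+X$.
Now \eqref{eq:mgf} with $u=\theta/\sqrt W$ gives~\eqref{eq:drift}, and Proposition~\ref{pro:drift} gives the bound on expected latency.

Next, consider the named variant and any $\rho<1$.
Every phase wastes at most $8n$ rounds.
Let $g_i$ be the maximum, over all $\ell\ge0$, of the number of packets injected in the $\ell$ rounds ending with phase~$i$, minus~$\rho\ell$.
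Put $g_0=0$.
Then $0\le g_i\le\beta$ and $g_i\ge g_{i-1}+P_i-\rho T_i$.
It follows that
\[
T_{i+1}-g_i\le\rho T_i-g_{i-1}+8n\le\rho\,(T_i-g_{i-1})+8n .
\]
By induction, $T_i\le\frac{8n}{1-\rho}+\beta$ for all~$i$.
A packet waits for at most two phases.
\end{proof}

Thus the named variant has strongly universal latency, in expectation, with the range of rates extending to~$1/\sqrt2$.
If $\beta$ is known, then the margin in Proposition~\ref{pro:clear} can be collected once every $\cO(\beta^2)$ rounds, which pays for a slightly greater rate.

\begin{theorem}
\label{thm:known}
There is a constant $c'>0$ such that, for each $\beta\ge1$, some randomized algorithm that knows $\beta$ has expected latency $\cO(\beta^2)$ on $1$-activating ad-hoc channels with collision detection, against every adversary of type $(\rho,\beta)$ with $\rho\le1/\sqrt2+c'/\beta$.
\end{theorem}

\begin{proof}
Put $M=\max\{W_0,\lceil64\beta^2/c^2\rceil\}$ and $\varepsilon=c/(8\sqrt{2M})$, so that $\varepsilon=\Omega(1/\beta)$.
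Modify \textsc{Shuffle-Search} as follows.
If $W\ge M$, split the $W$ tickets into intervals of lengths $W_j\in[M,2M)$, and run \textsc{Clear} on each interval with fresh random bits.

Let $\rho\le p+\varepsilon$.
At most $(p+\varepsilon)W_j+\beta$ packets were injected in the rounds of interval~$j$, and this also bounds the number of its held tickets.
Let $X_j$ be the variable of Proposition~\ref{pro:clear} for this interval.
Then
\[
T_{i+1}-T_i\le\sum_j\bigl(2\varepsilon W_j+2\beta+X_j\bigr)\le\sum_j\bigl(c\sqrt{W_j}/2+X_j\bigr).
\]
The $X_j$ are independent given~$\mathcal F_i$, and $\sum_j\sqrt{W_j}\ge\sqrt W$.
Applying \eqref{eq:mgf} to each $X_j$ with $u=\theta/\sqrt W$ gives~\eqref{eq:drift} for $T^*=M$.
We still have $T_{i+1}\le3T_i+\beta$, so Proposition~\ref{pro:drift} applies.
\end{proof}

\section{Lower Bounds on Queues and Latency}
\label{sec:lower}

\subsection{Randomized algorithms}

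We show that each packet produced by a trial costs about $a$ wasted rounds.
A trial then consumes $p(1+a)=1$ round on average, which leaves no time for the packets of station~$0$.
The observer in the next proof plays the role of Molle's genie~\cite{Molle}.
Here it also has to cope with names and with transmissions by stations that have no packets.
We need an exponential tail bound, in order to condition on the trials being balanced.
We regard an algorithm as defined on all injection patterns, extending it arbitrarily if necessary.

\begin{proposition}
\label{pro:cost}
There is a constant $c_0>0$ with the following property.
Fix a deterministic algorithm, a finite interval of rounds containing some independent trials, and all injections other than these trials.
Suppose that the stations in the pools have empty queues when the interval begins, and that they receive only trial packets during it.
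Let $V$ be the number of wasted rounds and $H$ the number of trial packets heard in the interval.
Then, for $0<\delta<a$ and $x\ge0$,
\[
\Pr\bigl(V\le(a-\delta)H-x\bigr)\le e^{-c_0\delta x}.
\]
\end{proposition}

\begin{proof}
An observer learns about the outcomes by asking questions ``is $Z_j\in A$?'', where $A$ is a subset of the pool of trial~$j$.
A positive answer also discloses~$Z_j$, and we then call the trial \emph{exposed}.
A station is a \emph{candidate} if it belongs to the pool of an unexposed trial and has not been excluded by a negative answer.
All other stations are \emph{settled}, and the observer knows their injections.

Given the answers so far, the outcomes remain independent.
If an unexposed trial~$j$ has $r$ candidates and $A$ is a set of some of them, then
\[
\Pr(Z_j\in A)=\frac{p|A|/10}{q+pr/10}\le p .
\]
If $|A|=1$, then this probability is at most $p/(10q)<\frac14$.

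\emph{The questions in a round.}
We maintain the invariant that the answers determine all past feedback.
So the observer knows which settled stations transmit in the current round, and what they send.
For a candidate $v$ of trial~$j$, it knows what $v$ does if $Z_j=v$ and what $v$ does otherwise.
Call $v$ \emph{noisy} if it transmits when $Z_j\ne v$.
The observer performs two stages, and stops as soon as at least two settled stations are transmitting.
\begin{enumerate}
\item
While there is a noisy candidate~$v$, say of trial~$j$, ask whether $Z_j=v$.
\item
For each unexposed trial $j$ in turn, ask whether $Z_j\in A_j$, where $A_j$ consists of its candidates $v$ that transmit when $Z_j=v$.
\end{enumerate}
Each negative answer in stage~1, and each positive answer in stage~2, adds one settled transmitter.
At the end, either a collision is certain or no remaining candidate transmits.
So the feedback is determined, including the contents of a heard message, and the invariant is preserved.
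A trial packet can be heard only if its trial is exposed.

\emph{The cost of exposing trials.}
Let $Y$ be the number of trials exposed in the round, and let $w$ be the indicator that the round is wasted.
Condition on the answers from earlier rounds.
We claim that
\begin{equation}
\label{eq:cost}
\E w\ge a\,\E Y .
\end{equation}

Suppose first that stage~1 asks a question.
With probability at least~$\frac34$, the first answer is negative.
Then a station without packets transmits, so $\E w\ge\frac34$.
Let $N$ and $Y_1$ count the negative and the positive answers in stage~1.
We have $N\le2$, $\E N\ge\frac34$, and $Y\le Y_1+2-N$.
Also $\E Y_1\le\frac13\E N$, since each answer is at least three times as likely to be negative as positive.
So $\E Y\le2-\frac23\E N\le\frac32$, and \eqref{eq:cost} follows from $a<\frac12$.

Suppose next that stage~1 asks nothing, and some station that was settled before the round transmits.
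Then $Y\le1$, and $Y=1$ implies a collision.
So $w\ge Y$.

In the remaining case, the number of transmitters is the number $K$ of unexposed trials with $Z_j\in A_j$.
These events are independent and have probabilities $r_j\le p$.
We have $Y=\min\{K,2\}$, and $w=1$ whenever $K\ne1$.
Thus $w-aY$ is at least $1$, $-a$, and $1-2a=a^2$ for $K=0$, $K=1$, and $K\ge2$, respectively.
In all cases $w-aY\ge(-a)^K$, and hence
\[
\E[w-aY]\ge\E\bigl[(-a)^K\bigr]=\prod_j\bigl(1-\sqrt2\,r_j\bigr)\ge0 .
\]
This proves~\eqref{eq:cost}.

\emph{The tail bound.}
Put $\zeta=w-(a-\delta)Y$.
By~\eqref{eq:cost}, $\E\zeta\ge(\delta/a)\,\E w\ge\delta\,\E w$.
We also have $\E[\zeta^2e^{|\zeta|}]\le C_2\,\E w$ for an absolute constant $C_2\ge1$.
In the first case above, this holds because $\E w\ge\frac34$, $|\zeta|\le1+Y/2$, and
\[
\Pr(Y\ge y+2)\le\Pr(Y_1\ge y)\le(y+1)4^{-y},
\]
as stage~1 ends by its second negative answer.
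In the other two cases $|\zeta|\le1$, so $\zeta^2e^{|\zeta|}\le e\,(w+Y)$, and \eqref{eq:cost} applies.

Let $\mu=\delta/C_2$.
Since $e^{-\mu\zeta}\le1-\mu\zeta+\mu^2\zeta^2e^{|\zeta|}$, we get $\E e^{-\mu\zeta}\le1$, conditionally on the past.
Summing $\zeta$ over the rounds of the interval, we obtain $\E\exp(-\mu\sum\zeta)\le1$.
Since $H\le\sum Y$, we have $\sum\zeta\le V-(a-\delta)H$.
Markov's inequality completes the proof with $c_0=1/C_2$.
\end{proof}

\begin{theorem}
\label{thm:lower}
There is a constant $C$ such that the following holds whenever $\varepsilon>0$, $\rho=1/\sqrt2+\varepsilon<1$, $\beta\ge C/\varepsilon$, and $n\ge C/\varepsilon^3$.
Every randomized algorithm for a $1$-activating perpetual channel with collision detection and $n$ stations has expected latency
\[
\Omega\Bigl(\frac{\varepsilon n}{1-\rho}\Bigr)
\]
against adversaries of type $(\rho,\beta)$.
Moreover, some injection pattern of this type makes the expected number of queued packets $\Omega(\varepsilon n)$ in some round.
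\end{theorem}

\begin{proof}
Put $\delta=\varepsilon/10$.
We use the balanced adversary with
\[
b=\Bigl\lceil \frac{C_1}{\varepsilon}\Bigr\rceil,\qquad B=b^2,\qquad m=\Bigl\lfloor\frac{n-1}{10B}\Bigr\rfloor,\qquad S=mB,\qquad G=\Bigl\lfloor\frac{\varepsilon S}{4(1-\rho)}\Bigr\rfloor .
\]
Choose the constant $C_1$ so that Proposition~\ref{pro:adversary} applies, $\delta B\ge1$, and $c_0\delta^2B\ge\ln8$.
Then choose $C$ so that $\beta\ge8b+2\varepsilon B$, $m\ge4b$, $2^{-m}\le\varepsilon/100$, and $S\ge n/11$.
The adversary has type $(\rho,\beta)$, and $3b+1\le m\le\delta S$.
It is a random mixture of fixed injection patterns, so lower bounds on expectations carry over to fixed patterns by averaging.

Fix all random bits of the algorithm and all injections before some epoch, and suppose that the pools have no packets when this epoch begins.
Consider an initial interval of the epoch that contains its busy part.
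If the trials were independent, then Proposition~\ref{pro:cost} would show that
\begin{equation}
\label{eq:waste}
V\ge(a-\delta)H-\delta S
\end{equation}
fails in this interval with probability at most $e^{-c_0\delta^2S}\le8^{-m}$.
By Proposition~\ref{pro:adversary}, conditioning on balance multiplies probabilities by at most~$4^m$.
So for the balanced adversary, \eqref{eq:waste} fails with probability at most~$2^{-m}$.

\emph{Queues.}
A busy part injects at least $pS-2b$ trial packets, and at least $\rho S-2b-m$ packets in total.
Let $Q$ packets be queued at the end of the first busy part, so that $H\ge pS-2b-Q$ in this part.
Each of its $S+m$ rounds either delivers a packet or is wasted.
If \eqref{eq:waste} holds, then
\[
S+m\ge(\rho S-2b-m-Q)+(a-\delta)(pS-2b-Q)-\delta S .
\]
Since $\rho+ap=1+\varepsilon$, this gives
\[
\sqrt2\,Q\ge\varepsilon S-2\delta S-2m-3b\ge\varepsilon S/2 .
\]
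Therefore $\E Q=\Omega(\varepsilon n)$, and so the expected latency $L$ is $\Omega(\varepsilon n)$.

\emph{Latency.}
Suppose that $L\le\varepsilon G/50$.
If a pool has a packet at the end of an epoch, then $D_t>G$ for the last round $t$ of its busy part.
This has probability at most~$\varepsilon/50$.
Call an epoch \emph{regular} if the pools have no packets at its beginning and at its end, and \eqref{eq:waste} holds for the whole epoch.
An epoch is irregular with probability at most $2\varepsilon/50+2^{-m}\le\varepsilon/20$.

The increase in the number of queued packets over an epoch equals the number of injected packets, plus the number of wasted rounds, minus $S+m+G$.
In a regular epoch $H\ge pS-2b$, so the increase is at least
\begin{multline*}
(\rho S-2b-m)+(\rho G-1)+(a-\delta)(pS-2b)-\delta S-(S+m+G)\\
\ge\varepsilon S-2\delta S-2m-3b-1-(1-\rho)G\ge\varepsilon S/4 .
\end{multline*}
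In any epoch the increase is at least $(\rho G-1)-(S+m+G)\ge-2S$.
So the expected increase in each epoch is at least
\[
\Bigl(1-\frac{\varepsilon}{20}\Bigr)\frac{\varepsilon S}{4}-\frac{\varepsilon}{20}\cdot2S\ge\frac{\varepsilon S}{10}.
\]
Thus $\E Q_t$ is unbounded, contradicting $\E Q_t\le\E D_t\le L$.
We conclude that $L>\varepsilon G/50=\Omega(\varepsilon^2n/(1-\rho))$.

Finally, $\varepsilon+(1-\rho)=q$, so one of $\varepsilon$ and $1-\rho$ is at least~$q/2$.
In either case, one of the two lower bounds on $L$ is $\Omega(\varepsilon n/(1-\rho))$.
\end{proof}

Call a type $(\rho,\beta)$ \emph{sustainable} if there is a number $L$ such that, for every~$n$, some randomized algorithm has expected latency at most $L$ against adversaries of this type, on a $1$-activating perpetual channel with collision detection and $n$ stations.

\begin{corollary}
\label{cor:capacity}
The type $(\rho,\beta)$ is sustainable for all $\beta\ge1$ if and only if $\rho\le1/\sqrt2$.
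For a given $\beta\ge1$, the supremum of the rates $\rho$ for which $(\rho,\beta)$ is sustainable is $1/\sqrt2+\Theta(1/\beta)$.
The same statements hold for finite expected latency on $1$-activating ad-hoc channels with collision detection.
\end{corollary}

\begin{proof}
Theorems \ref{thm:upper} and~\ref{thm:known} give ad-hoc algorithms for all rates up to $p+c'/\beta$.
Theorem~\ref{thm:lower}, with $n$ tending to infinity, excludes all rates that are at least $p+C/\beta$.
\end{proof}

The next corollary implies Conjecture~2 of Anantharamu et al.~\cite{ACKR} for all burstiness components above an absolute constant.

\begin{corollary}
\label{cor:optimal}
Let $\frac34\le\rho<1$, and let $n$ and $\beta$ exceed an absolute constant.
The optimal expected latency on a perpetual channel with $n$ stations, against adversaries of type $(\rho,\beta)$, is $\Theta(\frac{n}{1-\rho}+\beta)$.
This holds with or without the restriction to one activation per round, and the deterministic algorithm OF-RRW attains it.
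\end{corollary}

\begin{proof}
Here $\varepsilon>0.04$, so Theorem~\ref{thm:lower} gives $\Omega(\frac n{1-\rho})$.
A single burst gives $\Omega(\beta)$.
Algorithm OF-RRW has latency at most $\frac{2n}{1-\rho}+\lceil\beta\rceil(1+\rho)$ against unrestricted leaky-bucket adversaries, by \cite[Theorem~1]{ACKR}.
\end{proof}

\subsection{Deterministic algorithms}

Against a deterministic algorithm, injections can be decided at the moment the algorithm examines them.
The impossibility proof for rate $\frac34$ in~\cite{AC} also works this way.
We combine this idea with long blocks and with pools.

\begin{theorem}
\label{thm:deterministic}
Let $\rho=\frac23+\varepsilon<1$ with $\varepsilon>0$, let $B=\lceil1/\varepsilon\rceil$, and let $\beta\ge6B$.
Every deterministic algorithm for a $1$-activating perpetual channel with collision detection and $n$ stations has latency at least $\lfloor(n-1)/(6B)\rfloor$ against adversaries of type $(\rho,\beta)$.
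\end{theorem}

\begin{proof}
Let $m=\lfloor(n-1)/(6B)\rfloor$, and assume $m\ge1$.
Injections occur in $m$ consecutive blocks.
A block has $3B$ trial rounds, each now with its own pool of two stations other than station~$0$, and one round in which station~$0$ receives three packets.
Exactly $2B$ trials of each block will be \emph{full}, which means that one station of the pool receives one packet.
The other $B$ trials will be \emph{empty}.
A block has $2B+3\le3\rho B$ packets, so each such pattern is $1$-activating and has type $(\rho,6B)$.

We choose the pattern while simulating the algorithm.
Initially all stations in the pools are candidates, and the other stations are settled.
There are two operations.
To \emph{strike} a candidate is to settle that it receives no packet; a trial with both stations struck is empty.
To \emph{fill} a trial is to give its packet to one of its candidates, which settles the whole pool.
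We use at most two operations per round.
After a round, each block that has undergone at least $2B-2$ operations is \emph{closed}: its remaining trials are settled so that exactly $2B$ are full.
Closing is not counted as an operation.
It is always possible, as the block has undergone at most $2B-1$ operations, and so has fewer than $2B$ full trials and fewer than $B$ empty ones.

A round is handled as follows.
As before, a candidate is noisy if it would transmit without having received a packet.
Strike noisy candidates until none is left or at least two settled stations transmit.
In the latter case, do nothing more.
Otherwise let $s\le1$ be the number of settled transmitters.
Let $r$ be the number of trials with a candidate that would transmit if it were given the packet.
\begin{itemize}
\item
If $s+r\ge2$, fill $2-s$ of these trials using such candidates, which creates a collision.
\item
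If $s=0$ and $r=1$, strike all candidates of that trial, which makes the round silent.
\item
If $r=0$, do nothing more.
\end{itemize}
At most two operations are used in total, and a round with any operation is wasted.
The feedback is the same for all completions of the pattern, so the simulation is consistent with all later choices.

Simulate $m(3B+2)-1$ rounds, and then close all the remaining blocks.
If some block had remained open, then it gains a packet that has not been heard.
Otherwise at least $m(2B-2)$ operations were used, so at least $m(B-1)$ rounds were wasted.
Then at most $m(2B+3)-1$ of the $m(2B+3)$ packets have been heard.
In either case some packet is not heard before round $m(3B+2)$, although all injections occur by round $m(3B+1)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For randomized algorithms with control bits, the capacity of a $1$-activating channel with collision detection is~$1/\sqrt2$.
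Up to and including this rate, expected latency can be bounded in terms of burstiness alone.
At each fixed greater rate below~$1$, and for sufficiently large fixed burstiness, the optimal expected latency is linear in the number of stations.
Anonymous stations with private random bits and two control bits per message attain the capacity.
Names, shared randomness, and longer messages do not increase it.
The constants in our upper bounds are large, and we have not tried to optimize them.

The corresponding deterministic threshold is at least $\frac12$ by~\cite{AC} and at most $\frac23$ by Theorem~\ref{thm:deterministic}.
So it is strictly smaller than the randomized one, but we do not determine its value.
Our lower bounds also apply to plain-packet algorithms and to channels without collision detection.
Our algorithm needs both control bits and collision detection, so the exact thresholds in these weaker models are not settled here.

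\end{document}
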